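# The Adaptive Doubly Robust Estimator as a Direct Method, and a Sharp Reversal of the Paradox Concerning Logging Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

The *adaptive doubly robust* (ADR) estimator replaces the logging policy of an adaptive experiment with an estimate. It has been observed to outperform the augmented inverse probability weighting (AIPW) estimator, which uses the true policy. We ask how badly this *paradox* can fail. We first show that when both nuisance parameters are fitted by ridge regression, the ADR estimator equals the direct method on every dataset. We then find its worst-case relative efficiency in a correctly specified linear model. Suppose there are $p$ continuous covariates, $k$ evaluated actions can be undersampled at once, and every action has probability at least $\varepsilon$. Then the largest asymptotic ratio of the mean squared error of ADR to that of AIPW is
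$$\Big(\frac{3+kp}{6}+o(1)\Big)\log\frac1\varepsilon\qquad(\varepsilon\to0).$$
No estimator that matches least squares in non-adaptive experiments has a smaller constant. We also obtain the exact leading constant in the critical value of a uniformly valid Wald interval.

## 1 Introduction

In *adaptive experiments*, such as response-adaptive trials and contextual bandits, the probability of each action is revised as data arrive. This probability is called the logging policy. The logs are often reused for *off-policy value estimation* (OPVE), which includes estimation of the average treatment effect (ATE).

Three estimators are relevant here. The direct method (DM) averages a fitted outcome regression. The AIPW estimator corrects a sequentially fitted regression using the true logging policy (van der Laan, 2008). The ADR estimator of Kato et al. (2020) also estimates the logging policy from past observations, a scheme they call *adaptive-fitting*.

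Kato et al. (2020) showed that ADR and AIPW have the same limit law when the logging policy converges and the nuisance estimators converge fast enough. In their simulations, however, ADR usually had the smaller mean squared error (MSE). They named this a paradox concerning logging policy, and it suggests discarding the logged probabilities even when they are available.

This paper asks what that advice costs in the worst case: **over all adaptive logging policies, how large can $\mathrm{MSE}(\mathrm{ADR})/\mathrm{MSE}(\mathrm{AIPW})$ be?** We make three contributions.

**(I) Adaptive-fitting telescopes.** With linear or kernel ridge estimates of the outcome and the importance weight, the ADR estimator is exactly the DM estimator (Theorem 1).

**(II) The exact size of the reversal.** In a linear model with overlap $\varepsilon$, discarding the logging policy can reduce the MSE by a factor of order $1/\varepsilon$. It can increase the MSE by a factor $(\frac{3+kp}{6}+o(1))\log(1/\varepsilon)$, and by no more (Theorem 2). This constant is attained in every environment satisfying our assumptions. The lower bound extends to every estimator that matches least squares under non-adaptive logging (Theorem 3).

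**(III) The exact cost for confidence intervals.** The Wald statistic can be pushed to $\sqrt{(2kp/3+o(1))\log(1/\varepsilon)}$ with probability tending to one. It exceeds any larger multiple of $\sqrt{\log(1/\varepsilon)}$ with probability tending to zero (Theorem 4).

**Organization of this paper.** Section 2 gives the setting, and Section 3 reviews estimators and earlier work. Section 4 presents the identity. Section 5 contains the main results. The proofs are in the appendices.

## 2 Problem setting

Let $(X_t,Y_t(1),\dots,Y_t(K))$, $t=1,\dots,T$, be i.i.d. covariates and potential outcomes, with $K\ge2$. Let $\Omega_{t-1}$ be the observed history. The action $A_t$ is drawn from $\pi_t(\cdot|X_t,\Omega_{t-1})$, independently of the potential outcomes given $(X_t,\Omega_{t-1})$. We observe $Y_t=Y_t(A_t)$.

For $0<\varepsilon<1/K$, let $\Pi_\varepsilon$ be the set of all logging policies with $\pi_t\ge\varepsilon$. A policy is *non-adaptive* if it ignores $\Omega_{t-1}$. It may still vary with $t$.

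### 2.1 OPVE

Let $f^*(a,x)=\mathbb E[Y_t(a)|X_t=x]$. For a given evaluation function $\pi^{\mathrm e}$, the target is
$$R=\mathbb E\Big[\sum_a\pi^{\mathrm e}(a|X_t)f^*(a,X_t)\Big].$$

We write $X_t=(S_t,Z_t)$, where $S_t$ is one of finitely many strata and $Z_t\in\mathbb R^p$. The case $p=0$ of purely discrete covariates is allowed. A pair $j=(a,s)$ is a *cell*. For such a cell put
$$\nu_j(dz)=\mathbb P(S_t=s,Z_t\in dz),\qquad e_j(z)=\pi^{\mathrm e}(a|s,z),\qquad \varphi(z)=(1,z^\top)^\top .$$

**Assumption 1.** Each $\nu_j$ is supported on a convex body $\mathcal Z\subset\mathbb R^p$, where it has a density between constants $c_0>0$ and $C_0$. If $p=0$, each stratum has positive probability.

**Assumption 2.** The outcomes are bounded, $f^*(a,s,z)=\theta_{(a,s)}^\top\varphi(z)$, and $\mathrm{Var}(Y_t(a)|X_t)=\sigma^2>0$.

**Assumption 3.** Each $e_j$ is bounded and does not change sign. At least one cell is *evaluated*, meaning that $\int|e_j|\,d\nu_j>0$.

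At most $K-1$ actions in a stratum can be undersampled at once. We therefore define
$$k=\sum_s\min\big\{K-1,\ \#\{a:(a,s)\text{ is evaluated}\}\big\}.$$
With one stratum, $k=1$ both for the mean outcome of one action and for the ATE of a two-armed trial.

### 2.2 Notations

Put $L=\log(1/\varepsilon)$ and $\|b\|_G^2=b^\top Gb$. Constants $c,C>0$ do not depend on $T$, $\varepsilon$ or the logging policy, while $C_\varepsilon$ may depend on $\varepsilon$.

Let $\Phi(a,s,z)$ have one block per cell, equal to $\varphi(z)$ in block $(a,s)$ and zero elsewhere. Thus $f^*=\theta^\top\Phi$. Write
$$\Phi_t=\Phi(A_t,X_t),\qquad \Phi^{\mathrm e}(x)=\sum_a\pi^{\mathrm e}(a|x)\Phi(a,x),\qquad m=\mathbb E\,\Phi^{\mathrm e}(X_t),$$
$$\xi_t=Y_t-f^*(A_t,X_t),\qquad w_t=\frac{\pi^{\mathrm e}(A_t|X_t)}{\pi_t(A_t|X_t,\Omega_{t-1})}.$$
The following quantities are random under adaptive logging:
$$G=\frac1T\sum_t\mathbb E[\Phi_t\Phi_t^\top|\Omega_{t-1}],\qquad Q=\frac1T\sum_t\mathbb E[w_t^2|\Omega_{t-1}],\qquad \beta=G^{-1}m .$$
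The matrix $G$ is block diagonal, and a subscript $j$ denotes a block. Finally, define
$$W=\frac1{\sqrt T}\sum_t\big(\theta^\top\Phi^{\mathrm e}(X_t)-R\big),\qquad \Xi=\frac1{\sqrt T}\sum_t\Phi_t\xi_t,\qquad N=\frac1{\sqrt T}\sum_tw_t\xi_t .$$

Since $\mathbb E[w_t\Phi_t|\Omega_{t-1}]=m$, every fixed $b$ satisfies
$$\frac1T\sum_t\mathbb E\big[(b^\top\Phi_t-w_t)^2\,\big|\,\Omega_{t-1}\big]=\|b\|_G^2-2b^\top m+Q. \tag{1}$$
This quadratic is nonnegative, and its minimum is $Q-\|\beta\|_G^2$. Together with the assumptions, this gives
$$c\varepsilon I\preceq G\preceq CI,\qquad c\le\|\beta\|_G^2\le Q\le C/\varepsilon. \tag{2}$$

## 3 Preliminaries of OPVE

### 3.1 Existing estimators

Let the functions $\hat f_{t-1}$ and $\hat w_{t-1}$ be built from $\Omega_{t-1}$. The ADR estimator is
$$\widehat R^{\rm ADR}_T=\frac1T\sum_{t}\Big\{\sum_a\pi^{\mathrm e}(a|X_t)\hat f_{t-1}(a,X_t)+\hat w_{t-1}(A_t,X_t)\big(Y_t-\hat f_{t-1}(A_t,X_t)\big)\Big\}.$$
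Kato et al. (2020) write the weight as $\pi^{\mathrm e}/\hat g_{t-1}$, where $\hat g_{t-1}$ estimates the logging policy. We allow this ratio to be estimated directly.

The estimator $\widehat R^{\rm AIPW}_T$ uses the true weight $w_t$ instead. The DM estimator is $\widehat R^{\rm DM}_T=T^{-1}\sum_t\sum_a\pi^{\mathrm e}(a|X_t)\hat f_T(a,X_t)$.

### 3.2 Relative efficiency

For a fixed environment and evaluation function, define
$$\rho_T(\varepsilon)=\sup_{\pi\in\Pi_\varepsilon}\frac{\mathbb E(\widehat R^{\rm ADR}_T-R)^2}{\mathbb E(\widehat R^{\rm AIPW}_T-R)^2}.$$
Restricting the supremum to convergent policies would not change it, because any policy can switch to uniform sampling after period $T$.

### 3.3 Related work

Hadad et al. (2021) and Bibaut et al. (2021) stabilize AIPW using the true logging policy. Lee and Ma (2024) bound its MSE through the regret of the outcome learner. Kato (2021), Shen et al. (2026) and Li and Simchi-Levi (2026) study efficiency in terms of average or stabilized designs. To our knowledge, the worst-case ratio $\rho_T$ has not been studied.

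For a single batch, the links between linear DR estimators and regression are well known (Robins et al., 2007; Bruns-Smith et al., 2023). Theorem 1 is a sequential counterpart. Its proof is the recursive least-squares update.

Adaptive sampling is also known to inflate the error of sample means (Shin et al., 2019) and of least squares. Abbasi-Yadkori et al. (2011) bound the inflation by a log-determinant. Whitehouse et al. (2023) bound it through a condition number, using nets as we do. Lai and Wei (1982), Khamaru et al. (2021) and Lattimore (2023) give examples and lower bounds in which the experimenter chooses the regressors.

Our lower bound adapts the feedback rule in the example of Lai and Wei. In our setting, covariates arrive at random and can only be assigned to actions. This restriction changes the constant, which we determine exactly.

## 4 The least-squares ADR estimator

Fix $\lambda>0$ and let
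$$V_t=\lambda I+\sum_{i\le t}\Phi_i\Phi_i^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{i\le t}\Phi_iY_i,\qquad F_t=\sum_{i\le t}\Phi^{\mathrm e}(X_i).$$
Throughout the paper, $\hat f_t=\hat\theta_t^\top\Phi$ and
$$\hat w_{t-1}(a,x)=\big(F_{t-1}+\Phi^{\mathrm e}(x)\big)^\top\big(V_{t-1}+\Phi(a,x)\Phi(a,x)^\top\big)^{-1}\Phi(a,x).$$

This weight is the ridge least-squares fit of $\pi^{\mathrm e}/\pi$, also called Riesz regression (see Bruns-Smith et al., 2023). The query point is appended to the past data, as in Vovk (2001).

For $p=0$, the weight equals $\pi^{\mathrm e}/\hat g_{t-1}$ with the smoothed frequency
$$\hat g_{t-1}(a|s)=\frac{n_{t-1}(a,s)+1+\lambda}{n_{t-1}(s)+1},$$
where $n_{t-1}$ counts past visits.

**Theorem 1 (Adaptive-fitting telescopes).** *On every dataset, $\widehat R^{\rm ADR}_T=\widehat R^{\rm DM}_T$. This holds without Assumptions 1–3, for any feature map $\Phi$ into a Hilbert space.*

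Assumptions 1–3 are in force from here on. The next lemma reduces the comparison of the two estimators to a comparison of $\beta^\top\Xi$ with $N$.

**Lemma 1 (Uniform expansions).** *For fixed $\varepsilon$, uniformly over $\Pi_\varepsilon$ as $T\to\infty$,*
$$\mathbb E\big(\sqrt T(\widehat R^{\rm ADR}_T-R)-W-\beta^\top\Xi\big)^2\to0,$$
$$T\,\mathbb E(\widehat R^{\rm AIPW}_T-R)^2=\Psi_T+o(1),\qquad\text{where }\ \Psi_T=\mathbb EW^2+\sigma^2\,\mathbb EQ .$$

Both results are proved in Appendix B.

## 5 Paradox concerning logging policy

### 5.1 Where the paradox holds

Fluctuation of the logging policy, without feedback, can only favor ADR asymptotically. This is a Gauss–Markov effect.

**Proposition 1.** *Uniformly over non-adaptive policies in $\Pi_\varepsilon$,*
$$T\{\mathrm{MSE}(\mathrm{AIPW})-\mathrm{MSE}(\mathrm{ADR})\}=\sigma^2(Q-\|\beta\|_G^2)+o(1),$$
*and the leading term is nonnegative. For one such policy, $\mathrm{MSE}(\mathrm{ADR})/\mathrm{MSE}(\mathrm{AIPW})\le C\varepsilon$ for all large $T$.*

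**Remark 1 (A constant logging policy).** The paradox persists at second order even without fluctuation. Take no covariates, and evaluate one action that is chosen with constant probability $\pi<1$. Its count $n_t$ is binomial, so its fitted mean has MSE
$$r_t=\mathbb E\frac{\sigma^2n_t+\lambda^2R^2}{(n_t+\lambda)^2}=\frac{\sigma^2}{\pi t}+O(t^{-2}).$$
By Theorem 1, the MSE of ADR is $r_T$. The MSE of AIPW is $\sigma^2/(\pi T)+(\pi^{-1}-1)T^{-2}\sum_{t<T}r_t$. This exceeds $r_T$ by $\sigma^2(1-\pi)\pi^{-2}T^{-2}\log T+O(T^{-2})$. AIPW pays for every early regression error, whereas in ADR these errors cancel.

### 5.2 The sharp reversal

**Theorem 2 (Worst-case relative efficiency).** *As $\varepsilon\to0$, both $\liminf_{T\to\infty}\rho_T(\varepsilon)$ and $\limsup_{T\to\infty}\rho_T(\varepsilon)$ equal*
$$\Big(\frac{3+kp}{6}+o(1)\Big)\log\frac1\varepsilon .$$

With discrete covariates the constant is $1/2$, for any fixed number of strata and actions. For a two-armed ATE with $p$ continuous covariates, it is $(p+3)/6$.

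The upper bound is proved in Appendix C and the lower bound in Appendix D. The constant factors as $\frac14(2+\frac{2kp}3)$, and each part has its own source.

**Reflection.** The least-squares weights $\beta^\top\Phi_t$ are the projection of the true weights $w_t$. By (1), the reflected weights $2\beta^\top\Phi_t-w_t$ have the same squared norm $Q$ as the true weights. The noise in ADR is the average of the noise in AIPW and its reflection. Only the reflected half can be inflated by adaptivity, which gives the factor $1/4$.

**Rare events.** Because $Q$ ranges over a factor of $1/\varepsilon$, an event of probability about $\varepsilon$ can dominate both MSEs. On such an event, a squared standard normal variable can be about $2L$.

**Geometry of the covariates.** A policy that assigns an action only near a hyperplane obtains few observations of it. As a result, each block of $G$ has condition number at most $C\varepsilon^{-2/3}$, although overlap alone would allow $C\varepsilon^{-1}$. Each undersampled block of $\beta$ therefore has about $\varepsilon^{-p/3}$ distinguishable directions. Selecting among them contributes $2pL/3$.

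The loss cannot be removed while keeping the first-order behavior behind Proposition 1. Call a non-adaptive policy *batched* if it is constant on each of finitely many batches, with proportions and policies that do not depend on $T$.

**Theorem 3 (Other estimators).** *Let $\widetilde R_T$ be any estimator. It may use the data and the realized logging policies. Suppose that $\sqrt T(\widetilde R_T-\widehat R_T^{\rm ADR})\to0$ in probability under every batched non-adaptive policy with overlap. Then the lower bound in Theorem 2 holds with $\widetilde R_T$ in place of $\widehat R^{\rm ADR}_T$.*

### 5.3 Confidence intervals

Let $s_T^2=\mathbb EW^2+\sigma^2\|\beta\|_G^2$. This is the quantity estimated by the usual least-squares variance formula for $\sqrt T\,\widehat R^{\rm DM}_T$, which does not use the logging policy.

**Theorem 4 (Critical value).** *Let $p\ge1$ and $y>0$, and put*
$$P_T(\varepsilon,y)=\sup_{\pi\in\Pi_\varepsilon}\mathbb P\Big(\sqrt T\,|\widehat R^{\rm ADR}_T-R|>s_T\sqrt{yL}\Big).$$

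1. *If $y>2kp/3$, then $\lim_{\varepsilon\to0}\limsup_TP_T(\varepsilon,y)=0$.*
2. *If $y<2kp/3$, then $\lim_{\varepsilon\to0}\liminf_TP_T(\varepsilon,y)=1$.*

For comparison, the log-determinant in the bound of Abbasi-Yadkori et al. (2011), regularized at the level $\varepsilon T$, can reach $k(p+1)L$ to leading order over $k$ cells.

## 6 Conclusion

With least-squares nuisance estimators, the ADR estimator is a direct method. Relative to AIPW, it can gain a factor of order $1/\varepsilon$, and its largest possible loss is $(\frac{3+kp}6+o(1))\log(1/\varepsilon)$.

The sharp constants require a linear homoscedastic outcome model, and they concern the limit $T\to\infty$ followed by $\varepsilon\to0$. The identity does not cover the logistic policy estimates used in the simulations of Kato et al. (2020). Our extremal policies are tuned to the environment, and we do not claim that standard bandit algorithms approach the worst case.

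## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bibaut, A., Chambaz, A., Dimakopoulou, M., Kallus, N., and van der Laan, M. (2021). Post-contextual-bandit inference. arXiv:2106.00418.
- Bruns-Smith, D., Dukes, O., Feller, A., and Ogburn, E. (2023). Augmented balancing weights as linear regression. arXiv:2304.14545.
- Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability* 3.
- Hadad, V., Hirshberg, D., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118.
- Kato, M. (2021). Adaptive doubly robust estimator from non-stationary logging policy under a convergence of average probability. arXiv:2102.08975.
- Kato, M., Yasui, S., and McAlinn, K. (2020). The adaptive doubly robust estimator for policy evaluation in adaptive experiments and a paradox concerning logging policy. arXiv:2010.03792.
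- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv preprint.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Lee, J. and Ma, C. (2024). Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786.
- Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
- Robins, J., Sued, M., Lei-Gomez, Q., and Rotnitzky, A. (2007). Comment: Performance of double-robust estimators when "inverse probability" weights are highly variable. *Statistical Science* 22.
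- Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
- Shin, J., Ramdas, A., and Rinaldo, A. (2019). On the bias, risk and consistency of sample means in multi-armed bandits. arXiv preprint.
- van der Laan, M. (2008). The construction and analysis of adaptive group sequential designs. U.C. Berkeley working paper.
- Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review* 69.
- Whitehouse, J., Wu, Z. S., and Ramdas, A. (2023). Time-uniform self-normalized concentration for vector-valued processes. arXiv preprint.

## Appendix A. Mathematical preliminaries

We write $\langle M\rangle$ for the predictable quadratic variation of a martingale sum $M$.

**Proposition 2 (Freedman, 1975).** *If the increments of $M$ are bounded by $b$, then for $x,v>0$,*
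$$\mathbb P(|M|\ge x,\ \langle M\rangle\le v)\le2\exp\{-x^2/(2v+2bx)\}.$$

**Lemma 2.** *Fix $\varepsilon$ with $L\ge1$. Let $M$ have increments bounded by $C_\varepsilon/\sqrt T$. Let $v$ be a random variable in a fixed interval $[v_0,v_1]\subset(0,\infty)$ with $v_1/v_0\le C/\varepsilon$. For each $x>0$, uniformly over such $(M,v)$ as $T\to\infty$,*
$$\mathbb P\big(\langle M\rangle\le v,\ |M|>x\sqrt v\big)\le CL^2\exp\Big(-\frac{x^2}{2+2/L}\Big)+o(1).$$

*Proof.* Cover $[v_0,v_1]$ by at most $CL^2$ intervals $[u,(1+1/L)u]$. When $v$ lies in one of them, the event implies $|M|>x\sqrt u$ and $\langle M\rangle\le(1+1/L)u$. Apply Proposition 2 with $b=C_\varepsilon/\sqrt T\to0$, and sum over the intervals. ∎

## Appendix B. Proofs of Theorem 1, Lemma 1 and Proposition 1

*Proof of Theorem 1.* From $V_t\hat\theta_t=V_{t-1}\hat\theta_{t-1}+\Phi_tY_t$ we get
$$\hat\theta_t-\hat\theta_{t-1}=V_t^{-1}\Phi_t(Y_t-\Phi_t^\top\hat\theta_{t-1}).$$
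Also, $\hat w_{t-1}(A_t,X_t)=F_t^\top V_t^{-1}\Phi_t$. The $t$-th ADR summand is therefore
$$(F_t-F_{t-1})^\top\hat\theta_{t-1}+F_t^\top(\hat\theta_t-\hat\theta_{t-1})=F_t^\top\hat\theta_t-F_{t-1}^\top\hat\theta_{t-1}.$$
The sum over $t$ is $F_T^\top\hat\theta_T=T\widehat R^{\rm DM}_T$. ∎

*Proof of Lemma 1.* Put $\hat G=V_T/T$ and $\hat m=F_T/T$. Then $\sqrt T(\hat\theta_T-\theta)=\hat G^{-1}(\Xi-\lambda\theta/\sqrt T)$. By Theorem 1,
$$\sqrt T(\widehat R^{\rm ADR}_T-R)=W+\hat m^\top\hat G^{-1}(\Xi-\lambda\theta/\sqrt T).$$

By the Azuma–Hoeffding inequality, $\|\hat G-G\|+|\hat m-m|\le T^{-1/4}$ except with probability $Ce^{-c\sqrt T}$. When this holds and $T$ is large, (2) gives $\|\hat G^{-1}\|\le C_\varepsilon$ and $|\hat G^{-1}\hat m-\beta|\le C_\varepsilon T^{-1/4}$. On the exceptional event, all terms are bounded by a polynomial in $T$. Since $\mathbb E|\Xi|^2\le C$, the first claim follows. The same argument gives $\mathbb E|\hat\theta_T-\theta|^2\le C_\varepsilon/T$.

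The centered AIPW summand is $(\theta^\top\Phi^{\mathrm e}(X_t)-R)+w_t\xi_t+D_t$, where
$$D_t=\sum_a\pi^{\mathrm e}(a|X_t)\Big(1-\frac{\mathbf 1[A_t=a]}{\pi_t(a|X_t,\Omega_{t-1})}\Big)(\hat f_{t-1}-f^*)(a,X_t).$$
These three terms are mutually orthogonal martingale differences. Hence $T\cdot\mathrm{MSE}(\mathrm{AIPW})=\Psi_T+T^{-1}\sum_t\mathbb ED_t^2$. The bound on $\hat\theta_{t-1}$ gives $\mathbb ED_t^2\le C_\varepsilon/t$. ∎

*Proof of Proposition 1.* For a non-adaptive policy, $G$, $Q$ and $\beta$ are deterministic. Since $\mathbb E[W\Xi]=0$, we have $\mathbb E(W+\beta^\top\Xi)^2=\mathbb EW^2+\sigma^2\|\beta\|_G^2$. Lemma 1 and (2) give the first claim.

For the second, let the actions take turns having probability $1-(K-1)\varepsilon$, while the others have probability $\varepsilon$. For large $T$, this gives $G\succeq cI$ and $Q\ge c/\varepsilon$. ∎

## Appendix C. Proofs of the upper bounds

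In Appendices C and D, we rescale the outcomes so that $\sigma=1$, and we take $\varepsilon$ small.

**Lemma 3 (Few possible weights).** *There is a deterministic set $\mathcal N$, independent of $T$ and the policy, with $|\mathcal N|\le L^C\varepsilon^{-kp/3}$, such that almost surely some $b\in\mathcal N$ satisfies*
$$\|b-\beta\|_G\le\|\beta\|_G/L. \tag{3}$$

*Proof.* Let $\bar\pi_j(z)$ be the time average of the realized probabilities for cell $j$, and put $h_j=\int\bar\pi_j\,d\nu_j$. Then $G_j=\int\bar\pi_j\varphi\varphi^\top d\nu_j\preceq Ch_jI$.

For every unit vector $u=(u_0,u')$ and every $x>0$,
$$\nu_j(|u^\top\varphi|\le x)\le Cx .$$
Indeed, if $|u'|$ is below a small constant, then $|u^\top\varphi|\ge1/2$ on $\mathcal Z$. Otherwise the set is a slab of width $O(x)$.

Take $x=h_j/(2C)$. As $\bar\pi_j\le1$, the measure $\bar\pi_j\,d\nu_j$ puts mass at least $h_j/2$ outside this set. Hence $u^\top G_ju\ge ch_j^3$. Combining this with (2),
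$$\operatorname{cond}(G_j)\le\frac{Ch_j}{\max(\varepsilon,h_j^3)}\le C\varepsilon^{-2/3}.$$

In each stratum, some action has $h_j\ge c$, and its block has bounded condition number. So all but at most $k$ of the evaluated blocks have bounded condition number. Evaluated cells have $c\le|\beta_j|\le C/\varepsilon$, and the other cells have $\beta_j=0$.

Suppose that $\operatorname{cond}(G_j)\le\Gamma$. Approximate the direction of $\beta_j$ from a $(3L\sqrt\Gamma)^{-1}$-net of the unit sphere in $\mathbb R^{p+1}$. Round its length down to a geometric grid of ratio $1+1/(3L)$. Each operation changes $\beta_j$ by at most $\|\beta_j\|_{G_j}/(3L)$ in the $G_j$-norm. There are at most $CL^2(L\sqrt\Gamma)^p$ resulting points.

Take the product of these sets over the evaluated cells, using $\Gamma=C\varepsilon^{-2/3}$ in $k$ cells and $\Gamma=C$ in the others. Let $\mathcal N$ be the union over all choices of the $k$ cells. ∎

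Probability bounds in the rest of this appendix hold uniformly over $\Pi_\varepsilon$, for $T$ large enough in terms of $\varepsilon$.

**A crude bound.** Define the event
$$\mathcal E_0=\big\{\|\Xi\|_{G^{-1}}\le CL,\ |N|\le L\sqrt Q\big\}.$$
We claim that $\mathbb P(\mathcal E_0^c)\le e^{-cL^2}$.

Apply Lemma 2 with $x=L$ to $N$. Apply it also to $u^\top\Xi$ for each $u$ in an $\varepsilon$-net of the unit sphere, which has $e^{O(L)}$ points. Outside an event of probability $e^{-cL^2}$, we obtain $|N|\le L\sqrt Q$, and $|u^\top\Xi|\le L\|u\|_G$ on the net. The latter implies $|\Xi|\le CL$. For every unit vector $u$ it follows that
$$|u^\top\Xi|\le L\|u\|_G+C\varepsilon L\le CL\|u\|_G,$$
where the last step uses (2). This proves the claim.

**Upper bound in Theorem 2.** Put $M(b)=2b^\top\Xi-N$, so that
$$\beta^\top\Xi=\tfrac12N+\tfrac12M(\beta). \tag{4}$$
For fixed $b$, $M(b)$ is a martingale sum. By (1),
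$$\langle M(b)\rangle=Q+4b^\top G(b-\beta).$$
If $b$ satisfies (3), this is at most $(1+8/L)Q$, by (2).

Set $x^2=(2+2/L)\log(L^4|\mathcal N|/\varepsilon)$. By Lemma 3,
$$x^2\le(2+2kp/3)L+O(\log L).$$
Apply Lemma 2 with $v=(1+8/L)Q$, and take a union bound over $\mathcal N$. This gives an event $\mathcal E_1$ with $\mathbb P(\mathcal E_1^c)\le C\varepsilon/L^2$, on which every $b\in\mathcal N$ satisfying (3) has $|M(b)|\le x\sqrt v$.

We now bound $M(\beta)$ on three events.

- On $\mathcal E_0\cap\mathcal E_1$, choose $b$ as in (3). Then $|M(\beta)|\le|M(b)|+2\|\beta-b\|_G\|\Xi\|_{G^{-1}}\le(x+C)\sqrt Q$.
- On $\mathcal E_0\setminus\mathcal E_1$, we have $M(\beta)^2\le CL^2Q\le CL^2/\varepsilon$. This event contributes at most $C$ to $\mathbb EM(\beta)^2$.
- Azuma–Hoeffding and $|\beta|\le C/\varepsilon$ give $\mathbb EM(\beta)^4\le C\varepsilon^{-4}$. By Cauchy–Schwarz, $\mathcal E_0^c$ contributes at most $C\varepsilon^{-2}e^{-cL^2/2}\le C$.

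Since $Q\ge c$, we conclude that $\mathbb EM(\beta)^2\le(x+C)^2\,\mathbb EQ$. Also $\mathbb EN^2=\mathbb EQ$. By (4) and Minkowski's inequality,
$$\mathbb E(W+\beta^\top\Xi)^2\le(x/2+C)^2\,\Psi_T .$$
Lemma 1 now gives $\limsup_T\rho_T(\varepsilon)\le\frac{3+kp}6L+C\sqrt L$. ∎

**Proof of Theorem 4, part 1.** Apply Lemma 2 to $b^\top\Xi$ for each $b\in\mathcal N$, with
$$v=(1+1/L)^2\|\beta\|_G^2,\qquad x^2=(2+2/L)\log(L^3|\mathcal N|)\le\tfrac{2kp}3L+O(\log L).$$
Together with (3) and $\mathcal E_0$, this gives $|\beta^\top\Xi|\le(x+C)\|\beta\|_G$ with probability at least $1-C/L$. By Chebyshev's inequality, $|W|\le L^{1/4}s_T$ with probability at least $1-L^{-1/2}$. Since $s_T\ge\|\beta\|_G\ge c$, Lemma 1 finishes the proof. ∎

## Appendix D. Proofs of the lower bounds

We construct a policy that first waits for a rare error. If the error occurs, the policy undersamples the evaluated actions, except near hyperplanes that it moves in response to the noise.

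Fix a small $\eta>0$. Constants in this appendix may depend on $\eta$, except for $C_1$ below. We let $T\to\infty$, then $\varepsilon\to0$, and finally $\eta\to0$.

### Step 1: Cells and coordinates

Choose a set $\mathcal J$ of $k$ evaluated cells, with at most $K-1$ in each stratum, and fix $j_0\in\mathcal J$. We may assume that $e_j\ge0$ for $j\in\mathcal J$. Otherwise, change the signs of both $e_j$ and the noise in that cell, which preserves $\beta_j^\top\Xi_j$ and $Q$.

Suppose that $p\ge1$. Translate the covariates so that the origin is interior to $\mathcal Z$ and $z_1\ge-\eta/2$ on $\mathcal Z$. Choose $r>0$ with $[-r,r]^p\subset\mathcal Z$, and put
$$\ell(z)=z_1,\qquad \psi(z)=(1,\sqrt3z_2/r,\dots,\sqrt3z_p/r)^\top\in\mathbb R^p .$$
The functions $(\ell,\psi)$ form a basis of the affine functions. Neither $\beta_j^\top\Xi_j$ nor $\|\beta_j\|_{G_j}$ depends on the choice of basis.

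If $p=0$, take $\mathcal J=\{j_0\}$ and $\ell=1$, and omit $\psi$ and all slabs below.

In both cases, $|\ell|\le\ell+\eta$ and $\ell+\eta\ge\eta/2$. Let $\mu_j=\int e_j(\ell+\eta)\,d\nu_j$. For $p\ge1$, we have $\mu_j\ge\int e_j(z_1-\min_{\mathcal Z}z_1)\,d\nu_j>0$, and this bound does not depend on $\eta$. For $p=0$, we have $\mu_j\ge\int e_j\,d\nu_j$. Hence
$$(1-C_1\eta)\mu_j\le\int e_j\ell\,d\nu_j\le\mu_j, \tag{5}$$
with $C_1$ independent of $\eta$.

For $j\in\mathcal J$, define
$$\zeta_j=\frac{2p}3+2\cdot\mathbf 1[j=j_0],\qquad \gamma_j=\frac{\sqrt\varepsilon\,\mu_j}{\zeta_j},\qquad \omega_j=\frac{\gamma_j^2\zeta_jL}{\mu_j}.$$
Put $\zeta=\sum_{j\in\mathcal J}\zeta_j=2+2kp/3$. Let $I_{tj}$ indicate that observation $t$ lies in cell $j$.

### Step 2: The logging policy

Every cell in $\mathcal J$ will have probability in $[\varepsilon,1/K]$. The other actions in its stratum share the remainder equally, so each has probability at least $1/K$. The environment is fixed, so the policy may use the residuals $\xi_t$.

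*Initial batch.* Define $\tau=O(\varepsilon L)$ by $\tau K^{-1}\int\ell^2d\nu_{j_0}=2\gamma_{j_0}^2L$. In the first $\lfloor\tau T\rfloor$ periods, give $j_0$ probability $1/K$ and the other cells of $\mathcal J$ probability $1/L$. Let
$$E=\Big\{T^{-1/2}\sum_{t\le\tau T}I_{tj_0}\,\ell(Z_t)\xi_t\ge\gamma_{j_0}\sqrt{2L}\,\sqrt{2L-6\log L}\Big\}.$$
By the central limit theorem and the normal tail bound, $\mathbb P(E)\to q$ with $q\ge c\varepsilon L^{5/2}$. If $E$ fails, sample uniformly for the rest of the experiment.

*Later batches.* Suppose that $E$ occurs. Put
$$\kappa=1/L,\qquad U_i=\varepsilon L^4(1+\kappa)^i,\qquad u_0=U_0,\qquad u_i=U_i-U_{i-1}\quad(i\ge1).$$
Let $n$ be the largest integer with $U_n\le\varepsilon^{1/3}L^{-2}$. Then $\kappa n\sim2L/3$. Divide the remaining periods into equal batches $i=0,\dots,n$.

For each $j\in\mathcal J$, use the following rule. We drop the subscript $j$ from $\gamma,\zeta_j,\mu,\omega$ only where no confusion with the total $\zeta$ can arise. In batch $i$, define the slab
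$$\Lambda_i=\{z:\ |z_2|,\dots,|z_p|\le r,\ \ |z_1-b_i^\top\psi(z)|\le h_i\},$$
where $b_i\in\mathbb R^p$ and $h_i$ are specified below. Writing $\nu_j(z)$ for the density, give cell $j$ the probability
$$\frac{c_0}{K\nu_j(z)}\quad\text{on }\Lambda_i,\qquad\qquad \varepsilon+\frac{\omega\,e_j(z)}{\ell(z)+\eta}\quad\text{off }\Lambda_i .$$
We call the second expression the *background* probability. It is $O(\varepsilon L)$.

Choose $h_i$ so that
$$\frac{1-\tau}{n+1}\cdot\frac{c_0}K\,(2r)^{p-1}\,2h_i=u_i .$$
The expected number of observations of cell $j$ in the slab is then $u_iT+O(1)$. Their covariates are uniform on the slab, so $\psi\psi^\top$ has mean $I_p$. Since $h_i\le Cnu_i$,
$$\sum_iu_ih_i^2\le Cn^2U_n^3=o(\varepsilon). \tag{6}$$

It remains to choose $b_i$. Define
$$\chi_i=\frac1{\sqrt{u_iT}}\sum_{t\in\text{batch }i}I_{tj}\mathbf 1[Z_t\in\Lambda_i]\,\psi(Z_t)\xi_t,$$
$$O_i=\frac1{\sqrt{U_i}}\sum_{l\le i}\sqrt{u_l}\,\chi_l,\qquad \bar b_i=\frac1{U_i}\sum_{l\le i}u_lb_l .$$
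Let $[\,\cdot\,]$ round each coordinate to the nearest point of $L^{-1}\mathbb Z\cap[-L,L]$. Set
$$b_0=0,\qquad b_i=\bar b_{i-1}-\gamma\,U_{i-1}^{-1/2}[O_{i-1}]. \tag{7}$$

We have $|\bar b_i-\bar b_{i-1}|\le C\kappa\gamma LU_{i-1}^{-1/2}$ and $\kappa\sum_iU_i^{-1/2}\le CU_0^{-1/2}$. Therefore
$$|b_i|+|\bar b_i|\le C\gamma LU_0^{-1/2}\le C/L. \tag{8}$$
For small $\varepsilon$, all slabs thus lie in $[-r,r]^p$, and the policy belongs to $\Pi_\varepsilon$.

*The MSE of AIPW.* The probability on a slab exceeds the background probability. On $E$, the later batches of cell $j$ therefore contribute at most $\mu_j/\omega_j=\zeta_j/(\varepsilon L)$ to $Q$. All other contributions are $O(1)$. Hence
$$\limsup_T\Psi_T\le C+\frac{q\zeta}{\varepsilon L}=(1+o(1))\frac{q\zeta}{\varepsilon L}. \tag{9}$$

### Step 3: The limit as $T\to\infty$

Because of the rounding, the policy has finitely many possible paths, and they do not depend on $T$. For each batch and each path up to that batch, generate an independent i.i.d. sample. The experiment reads the samples along its realized path.

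The multivariate central limit theorem applies jointly to the normalized sums from all these samples. The path is a function of these sums. It is locally constant outside finitely many hyperplanes, which are null under the Gaussian limit. The matrix $G$ is determined by the path up to $O(1/T)$. By the continuous mapping theorem, $(W,\Xi,G,\mathbf 1_E)$ and the batch statistics converge jointly in law.

In the limit, the contribution of each batch to $\Xi$ is conditionally centered Gaussian, with covariance equal to its contribution to $G$. The same holds separately on and off the slab. In particular, given $E$, the vectors $\chi_0,\dots,\chi_n$ are i.i.d. $\mathcal N(0,I_p)$.

Steps 4 and 5 concern this limit law, conditional on $E$. The symbols $O_P$ and $o_P$ refer to $\varepsilon\to0$.

### Step 4: The contribution of the slabs

Use the basis $(\tilde\ell,\psi)$, where $\tilde\ell=\ell-\bar b_n^\top\psi$. On slab $i$, the function $\tilde\ell$ equals $(b_i-\bar b_n)^\top\psi$ plus the offset $z_1-b_i^\top\psi$. The offset is uniform on $[-h_i,h_i]$ and independent of $\psi$.

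By (6), the slabs contribute to $G_j$ and $\Xi_j$, respectively,
$$\begin{pmatrix}\mathsf A+o(\varepsilon)&0\\0&U_nI_p\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\mathsf B+O_P(\sqrt\varepsilon)\\ \sqrt{U_n}\,O_n\end{pmatrix},$$
where
$$\mathsf A=\sum_iu_i|b_i-\bar b_n|^2,\qquad \mathsf B=\sum_i\sqrt{u_i}\,(b_i-\bar b_n)^\top\chi_i .$$

For any vectors $y_i$ with running weighted means $\bar y_i$, the updating formula for a weighted covariance is
$$\sum_{i=0}^nu_i(b_i-\bar b_n)^\top y_i=\sum_{i=1}^n\frac{u_iU_{i-1}}{U_i}(b_i-\bar b_{i-1})^\top(y_i-\bar y_{i-1}).$$
Apply it with $y_i=b_i$ and with $y_i=\chi_i/\sqrt{u_i}$. Using (7) and writing $\kappa'=\kappa/(1+\kappa)$, we obtain
$$\mathsf A=\gamma^2\kappa'\sum_{i<n}\big|[O_i]\big|^2,\qquad \mathsf B=\gamma\kappa'\sum_{i<n}[O_i]^\top O_i-\frac{\gamma\kappa'}{\sqrt\kappa}\sum_{i<n}[O_i]^\top\chi_{i+1}.$$

The last term is a martingale sum with variance $O(\gamma^2\kappa n)=O(\gamma^2L)$.

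The vectors $O_i$ are jointly Gaussian, with $\mathrm{Cov}(O_i,O_l)=(1+\kappa)^{-|i-l|/2}I_p$. So $\kappa'\sum_{i<n}|O_i|^2$ has mean $p\kappa'n\sim2pL/3$ and variance $O(\kappa n)=O(L)$. Since $\mathbb E|[O_i]-O_i|^2\le C/L^2$, rounding one or both factors changes this sum by $O_P(1)$. Consequently,
$$\mathsf A=\big(\tfrac{2p}3+o_P(1)\big)\gamma^2L,\qquad \mathsf B=\big(\tfrac{2p}3+o_P(1)\big)\gamma L. \tag{10}$$

### Step 5: The error in one cell

We first bound the remaining contributions in the fixed basis $(\ell,\psi)$. Their entries in $G_j$ are all $O(\varepsilon L)$.

- The background adds at most $C\varepsilon+\omega\mu=C\varepsilon+\gamma^2\zeta_jL$ to the $\ell\ell$ entry of $G_j$, because $|\ell|\le\ell+\eta$. It adds $O_P(\sqrt{\varepsilon L})$ to $\Xi_j$.
- For $j\ne j_0$, the initial batch adds $O(\varepsilon)$ to $G_j$ and $O_P(\sqrt\varepsilon)$ to $\Xi_j$. In the limit, this contribution is independent of $E$.
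- For $j=j_0$, the initial batch adds $2\gamma^2L$ to the $\ell\ell$ entry. Given $E$, it adds at least $(2-o(1))\gamma L$ to the $\ell$ entry of $\Xi_j$, and $O_P(\sqrt\varepsilon L)$ to every entry.

By (8), passing to the basis $(\tilde\ell,\psi)$ changes these matrix entries by $O(\varepsilon)$ and these vector entries by $O_P(\sqrt\varepsilon)$.

Index the $\tilde\ell$ and $\psi$ components of $G_j,\Xi_j,m_j$ by $1$ and $2$. Combining the bounds above with (5) and (10),
$$G_{11}\le(2+o_P(1))\gamma^2\zeta_jL,\qquad |G_{21}|=O(\varepsilon L),\qquad G_{22}\succeq U_nI_p,$$
$$\Xi_1\ge(1-o_P(1))\gamma\zeta_jL,\qquad |\Xi_2|=O_P(\sqrt{U_n}),$$
$$m_1\ge(1-C_1\eta-o(1))\mu,\qquad |m_2|=O(1).$$

Block inversion gives
$$\beta_j^\top\Xi_j=m_2^\top G_{22}^{-1}\Xi_2+\frac{(m_1-G_{12}G_{22}^{-1}m_2)(\Xi_1-G_{12}G_{22}^{-1}\Xi_2)}{G_{11}-G_{12}G_{22}^{-1}G_{21}}. \tag{11}$$
Since $U_n\asymp\varepsilon^{1/3}L^{-2}$, the first term is $o_P(\varepsilon^{-1/2})$. The two corrections in the numerator are $o(1)$ and $o_P(\sqrt\varepsilon)$. The denominator lies in $(0,G_{11}]$. Therefore
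$$\beta_j^\top\Xi_j\ge(1-C_1\eta-o_P(1))\frac{\mu_j}{2\gamma_j}=(1-C_1\eta-o_P(1))\frac{\zeta_j}{2\sqrt\varepsilon}. \tag{12}$$

### Step 6: Conclusions

**Lower bound in Theorem 2.** Sum (12) over $\mathcal J$. The term $W$ has unconditional second moment $O(1)$. So do the terms from cells outside $\mathcal J$, because those cells have $G_j\succeq cI$. Since $q/\varepsilon\to\infty$, the limit law satisfies
$$\mathbb E(W+\beta^\top\Xi)^2\ge(1-C_1\eta-o(1))^2\,\frac{q\zeta^2}{4\varepsilon}.$$

By Lemma 1, $\sqrt T(\widehat R^{\rm ADR}_T-R)$ has this same limit law. Fatou's lemma and (9) give
$$\liminf_T\rho_T(\varepsilon)\ge(1-C_1\eta-o(1))^2\,\frac{\zeta L}4 .$$
Here $\zeta/4=(3+kp)/6$, and $\eta$ is arbitrary. ∎

**Proof of Theorem 3.** Each possible path of our policy defines a batched non-adaptive policy. On the event that this path is realized, the likelihoods of the data under the two policies agree, and so do the realized logging policies. Hence, for every $\delta>0$,
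$$\mathbb P\big(\sqrt T|\widetilde R_T-\widehat R^{\rm ADR}_T|>\delta\big)\le\sum_{\text{paths}}\mathbb P_{\text{path}}\big(\sqrt T|\widetilde R_T-\widehat R^{\rm ADR}_T|>\delta\big).$$
The sum has finitely many terms, and each tends to zero. The two estimators thus have the same limit law under our policy. The preceding lower bound used only that law. ∎

**Proof of Theorem 4, part 2.** Omit the initial batch and always run the later batches. Set $\zeta_j=2p/3$ and $\omega_j=0$ for all $j\in\mathcal J$, keeping $\gamma_j=\sqrt\varepsilon\mu_j/\zeta_j$.

Steps 3–5 now give $G_{11}=(1+o_P(1))\gamma_j^2\zeta_jL$. The correction in the denominator of (11) is $o(\varepsilon)$. Apply (11) as written, and again with $m_j$ in place of $\Xi_j$. Using both sides of (5),
$$\beta_j^\top\Xi_j\ge(1-C_1\eta-o_P(1))\frac{\zeta_j}{\sqrt\varepsilon},\qquad \|\beta_j\|_{G_j}^2\le(1+o_P(1))\frac{\zeta_j}{\varepsilon L}.$$

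The remaining contributions to $W+\beta^\top\Xi$ and to $s_T^2$ are $O_P(1)$. The limiting Wald statistic is therefore at least $(1-C_1\eta-o_P(1))\sqrt{2kpL/3}$. Choose $\eta$ so that $(1-C_1\eta)\sqrt{2kp/3}>\sqrt y$, and apply the portmanteau theorem. ∎
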